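# A short convergence proof for adaptive direct search with a progressive barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the main convergence theorem for ADS-PB, the constrained blackbox optimization algorithm of Audet, Denorme, Diouane, Le Digabel and Tribes. The theorem states that the Clarke–Jahn derivative of the objective at a feasible refined point is nonnegative in every hypertangent refining direction. The proof is a single Lipschitz estimate and needs neither compactness nor any auxiliary result. The companion theorem, that the step sizes tend to zero, follows from a single recursive inequality. The corresponding stationarity claim for the constraint violation is shown to be false as stated, and a corrected version is proved.

**Keywords.** Derivative-free optimization; Adaptive direct search; Progressive barrier; Clarke derivative.

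**AMS subject classifications.** 90C30, 90C56, 49J52.

## 1 Introduction

Direct search methods optimize by comparing function values, which suits problems defined by simulations. The problem studied here is

$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in X: c_j(x)\le 0 \text{ for all } j\in J\},
$$

where $X\subseteq\mathbb R^n$, the set $J$ is finite, and $f,c_j:X\to\overline{\mathbb R}$. The algorithm ADS-PB of Audet, Denorme, Diouane, Le Digabel and Tribes [1] addresses it by combining Adaptive Direct Search (ADS) [2] with the Progressive Barrier (PB) of Audet and Dennis [4].

### 1.1 Motivation

The analysis in [1] has three statements. Theorem 3.1 says that the step sizes tend to zero. Theorem 3.2, the main result, gives a necessary optimality condition at limits of feasible poll centers. Theorem 3.3 asserts a similar condition for the constraint violation at limits of infeasible ones.

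The proof of the main result relies on Theorem 3.1, and hence on compactness. It separates evaluated poll points from discarded ones and constructs perturbed directions. It then invokes [3, Proposition 3.9] to let the direction vary inside the Clarke–Jahn derivative.

The proof of Theorem 3.1 also omits a case, since successes at small step sizes can raise the step size again. For ADS, the complete argument [2, Lemma 4.1 and Theorem 4.2] uses two proofs by contradiction and a two-case induction. The later extension [7] defers to the ADS analysis. No shorter treatment is known to the present author.

### 1.2 Contributions

The main theorem is proved directly from the definition of the derivative. The idea is to step from the poll center in the exact limit direction and compare the resulting point with the nearest visited point. Compactness, the step size theorem, the perturbed directions and the external proposition all drop out. The result is also slightly stronger, as it covers every non-dominating iteration. The step size theorem receives a separate one-paragraph proof.

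The third statement of [1] is not proved here, because it fails on a linear program in one variable. Its conclusion is recovered after a one-line change to the barrier update.

The individual ingredients are known. Counting separated points in a compact set, and substituting a visited point for a discarded one, come from [1, 2]. Absorbing a small displacement with a Lipschitz constant is a standard device [3, 5, 10]. The contribution is the shorter route, together with the counterexample and its repair.

### 1.3 Outline

Section 2 sets the PB notation. Section 3 states the algorithm and proves the two convergence theorems. Section 4 treats infeasible poll centers, and Section 5 concludes.

## 2 The progressive barrier

The *constraint violation* is $h(x)=\sum_{j\in J}\max(0,c_j(x))^2$ for $x\in X$. Points outside $X$ have $h=+\infty$ and take no part in comparisons.

A feasible point *dominates* another feasible point if it has a smaller value of $f$. A point of $X\setminus\Omega$ *dominates* another such point if it is no worse in both $f$ and $h$, and better in one of them.

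The *cache* $\mathcal C^k$ is the finite set of points visited, that is, evaluated, before iteration $k$. Together with a threshold $h^k_{\max}$, it determines up to two *incumbents*:

- $x^k_{\mathrm F}$ minimizes $f$ over $\mathcal C^k\cap\Omega$.
- $x^k_{\mathrm I}$ minimizes $f$ over the undominated points of $\mathcal C^k$ with $0<h\le h^k_{\max}$.

## 3 The ADS-PB algorithm and its convergence

### 3.1 Search, poll and update steps

The algorithm [1, Algorithm 2] maintains a set of stored points $\mathbb V^k\subseteq\mathcal C^k$, a frame size $\Delta^k$ and an exclusion size $\delta^k$. These define the *punctured space*

$$
\mathring{\mathbb R}^n_k=\{x\in\mathbb R^n:\|x-y\|\ge\delta^k\text{ for all }y\in\mathbb V^k\}.
$$

Initially $\mathcal C^0=\mathbb V^0=\{x^0\}\subseteq X$, $h^0_{\max}=+\infty$ and $0<\delta^0\le\Delta^0$. A constant $\tau\in(0,1)$ is fixed. Iteration $k$ has three steps.

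**Search.** Finitely many points of $X$ are evaluated. Such a point is called dominating if it dominates the incumbent of its kind (feasible or infeasible), or is the first of its kind. If the search returns a dominating point in $\mathring{\mathbb R}^n_k$, the iteration is *dominating* and the poll is skipped. Otherwise, the *poll centers* $p^k_{\mathrm F}$ and $p^k_{\mathrm I}$ are the incumbents, except that a dominating search point replaces the incumbent of its kind. Thus $p^k_{\mathrm F}$ is a best feasible point visited so far.

**Poll.** Each center $p$ generates the *poll points* $p+\Delta^kv$, where $v$ ranges over a finite positive spanning set of unit vectors. Those outside $\mathring{\mathbb R}^n_k$ are discarded and the others are evaluated. If one is dominating with respect to the poll centers, the iteration is *dominating* and the poll may stop. The set of evaluated poll points is $\mathbb P^k_{\rm eval}$.

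**Update.** A non-dominating iteration is *reframing* if the search found a dominating point. Failing that, it is *improving* if some $t\in\mathcal C^{k+1}\cap\mathring{\mathbb R}^n_k$ satisfies $0<h(t)<h(x^k_{\mathrm I})$, and *unsuccessful* otherwise. The parameters change as follows.

| Iteration $k$ | $\Delta^{k+1}$ | Point added to $\mathbb V^k$ |
|---|---|---|
| dominating | $\Delta^k/\tau$ | a dominating point in $\mathring{\mathbb R}^n_k$ |
| improving | $\Delta^k$ | one such point $t\in\mathring{\mathbb R}^n_k$ |
| reframing or unsuccessful | $\tau\Delta^k$ | none |

An improving iteration sets

$$
h^{k+1}_{\max}=\max\{h(x):x\in\mathcal C^{k+1},\ 0<h(x)<h^k_{\max}\}. \tag{1}
$$

Any other iteration sets the threshold to the violation of the infeasible incumbent, when there is one.

Whenever the frame size changes, the exclusion size is reset to $\delta^{k+1}=\min\{\Delta^{k+1},(\Delta^{k+1})^2/\Delta^0\}$. This is the rule [2, (3.1)–(3.2)] adopted in [1]. The first term attains the minimum only when $\Delta^{k+1}\ge\Delta^0\ge\delta^0$. Hence, for all $k$,

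$$
\min\{\delta^0,(\Delta^k)^2/\Delta^0\}\ \le\ \delta^k\ \le\ (\Delta^k)^2/\Delta^0. \tag{2}
$$

At a non-dominating iteration, the poll runs to completion without finding a dominating point. Two facts can therefore be read off the algorithm.

- **(a)** Every poll point in $X$ is within $\delta^k$ of a point of $\mathbb V^k\cup\mathbb P^k_{\rm eval}\subseteq\mathcal C^{k+1}$.
- **(b)** The center $p^k_{\mathrm F}$, if defined, minimizes $f$ over $\mathcal C^{k+1}\cap\Omega$.

### 3.2 Convergence analysis

The algorithm is assumed to run indefinitely. Only the first theorem needs the following hypothesis.

**Assumption 1.** Some compact set $L$ contains every visited point.

**Theorem 3.1** ([1, Theorem 3.1]). *Under Assumption 1, $\Delta^k\to0$ and $\delta^k\to0$.*

*Proof.* Fix $\varepsilon>0$ and consider the inequality

$$
\Delta^{k+1}\le\max\{\varepsilon,\tau\Delta^k\}. \tag{3}
$$

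An iteration that violates (3) is dominating or improving, and has $\Delta^k>\tau\varepsilon$. By (2), it stores a point of $L$ at distance at least $\eta=\min\{\delta^0,(\tau\varepsilon)^2/\Delta^0\}$ from all points stored earlier. Finitely many sets of diameter less than $\eta$ cover $L$, and each contains at most one such point. So (3) holds from some index $k_0$ on, which gives $\Delta^k\le\max\{\varepsilon,\tau^{k-k_0}\Delta^{k_0}\}$ for $k\ge k_0$. As $\varepsilon$ is arbitrary, $\Delta^k\to0$, and then $\delta^k\to0$ by (2). ∎

The main theorem uses the following notions. Here $B_r(x)$ is the open ball of radius $r$ about $x$, and "Lipschitz near $\hat x$" refers to a neighborhood of $\hat x$ in $X$.

**Definition 1.** Let $\mathcal K$ be an infinite set of non-dominating iterations. Poll centers $\{p^k\}_{k\in\mathcal K}$ form a *refining subsequence* with *refined point* $\hat x$ if $p^k\to\hat x$ and $\Delta^k\to0$ along $\mathcal K$. A vector $\hat v$ is a *refining direction* if, along an infinite set $\mathcal L\subseteq\mathcal K$, there are poll points $p^k+\Delta^kv^k\in X$ with $v^k\to\hat v$.

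The definition in [1], adapted from [3], is the special case in which all iterations of $\mathcal K$ are unsuccessful.

**Definition 2** ([9], [5, 8]). Let $\hat x\in S\subseteq X$. A vector $\hat v$ is *hypertangent* to $S$ at $\hat x$, written $\hat v\in T^{\mathrm H}_S(\hat x)$, if there is $\epsilon>0$ such that

$$
B_{\epsilon t}(p+t\hat v)=p+tB_\epsilon(\hat v)\subseteq S\qquad\text{for all }p\in S\cap B_\epsilon(\hat x),\ 0<t<\epsilon. \tag{4}
$$

For $g$ Lipschitz near $\hat x$, the *Clarke–Jahn derivative* relative to $S$ is

$$
g^\circ_S(\hat x;\hat v)=\limsup_{\substack{p\to\hat x,\ t\searrow0\\ p\in S,\ p+t\hat v\in S}}\frac{g(p+t\hat v)-g(p)}{t}. \tag{5}
$$

**Theorem 3.2** ([1, Theorem 3.2], without Assumption 1). *Let $\{p^k_{\mathrm F}\}_{k\in\mathcal K}$ be a refining subsequence with refined point $\hat x\in\Omega$, and let $f$ be Lipschitz near $\hat x$. Then $f^\circ_\Omega(\hat x;\hat v)\ge0$ for every refining direction $\hat v\in T^{\mathrm H}_\Omega(\hat x)$.*

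*Proof.* For $k\in\mathcal L$, put $z^k=p^k_{\mathrm F}+\Delta^k\hat v$ and let $y^k$ be a point of $\mathcal C^{k+1}$ nearest to $z^k$. By (a) and (2),

$$
\|y^k-z^k\|\le\delta^k+\Delta^k\|v^k-\hat v\|=o(\Delta^k). \tag{6}
$$

So $y^k$ and $z^k$ tend to $\hat x$, and for large $k$ both lie in $B_{\epsilon\Delta^k}(z^k)$, which is contained in $\Omega$ by (4). If $\lambda$ is a Lipschitz constant of $f$ near $\hat x$, then (b) gives

$$
\frac{f(z^k)-f(p^k_{\mathrm F})}{\Delta^k}\ \ge\ \frac{f(z^k)-f(y^k)}{\Delta^k}\ \ge\ -\lambda\,\frac{\|y^k-z^k\|}{\Delta^k}\ \longrightarrow\ 0. \tag{7}
$$

The left side is the quotient in (5) at $(p,t)=(p^k_{\mathrm F},\Delta^k)$, so $f^\circ_\Omega(\hat x;\hat v)\ge0$. ∎

Compactness serves only to supply refining subsequences. Under Assumption 1, Theorem 3.1 forces infinitely many non-dominating iterations. Once a feasible point has been visited, their feasible poll centers lie in $L$ and therefore contain a refining subsequence in the sense of Definition 1.

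## 4 Infeasible poll centers

Theorem 3.3 of [1] concerns a refining subsequence of infeasible poll centers at unsuccessful iterations, with $h$ Lipschitz near its limit $\hat x\in X$. Under Assumption 1, it asserts that $h^\circ_X(\hat x;\hat v)\ge0$ for every refining direction $\hat v\in T^{\mathrm H}_X(\hat x)$.

Its proof uses $h(y^k)\ge h(p^k_{\mathrm I})$, where $y^k$ is the visited point that stands in for a poll point. This inequality can fail. A stored point never lies in the punctured space, so it cannot make an iteration improving, however small its violation.

### 4.1 A toy counterexample

**Proposition 4.1.** *Let $X=[-\frac12,\frac12]$, $f(x)=-x$, and let the only constraint be $3x+1\le0$. There is a run of ADS-PB satisfying Assumption 1 whose infeasible poll centers at unsuccessful iterations form a refining subsequence with refined point $0$. The direction $-1$ is refining and hypertangent to $X$ at $0$, yet $h^\circ_X(0;-1)=-6$.*

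*Proof.* Take $x^0=\frac14$, $\Delta^0=\delta^0=1$, $\tau=\frac12$ and poll directions $\pm1$. For $j\ge1$, put

$$
a_j=4^{-j},\qquad b_j=a_j-2^{-j}.
$$

Then $b_1=-\frac14$, all $b_j$ are negative, and

$$
b_j-b_{j-1}=2^{-j}-3\cdot4^{-j}\ge4^{-j}\qquad(j\ge2). \tag{8}
$$

The search evaluates $a_{j+1}$ at iteration $2j-1$ and is empty at even iterations. The choice among several improving points is left free in [1]. This run stores the one with least violation.

On $[-\frac14,\frac12]$, the function $h(x)=(3x+1)^2$ is positive and strictly increasing, while $f$ is strictly decreasing. As long as the visited points of $X$ stay in this interval, none dominates another, and the incumbent is the rightmost one allowed by the threshold.

The claim, proved by induction on $j$, is that iteration $k=2j-1$ starts with

$$
\Delta^k=2^{-j},\quad\delta^k=4^{-j},\quad x^k_{\mathrm I}=a_j,\quad h^k_{\max}=h(a_j),\quad\mathbb V^k=\{a_1,b_1,\dots,b_{j-1}\},
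$$

and that the visited points of $X$ to the left of $a_j$ are exactly $b_1,\dots,b_{j-1}$. Both poll points of iteration $0$ lie outside $X$, so that iteration is unsuccessful and the claim holds for $j=1$. Assume it holds for $j$.

*Iteration $2j-1$.* The search visits $a_{j+1}$. The left poll point is $b_j$. It lies in the punctured space by (8) and because $a_1-b_j>\frac14$, so it is evaluated. The right poll point exceeds $a_j$. The iteration is therefore improving and stores $b_j$. Rule (1) lowers the threshold to $h(a_{j+1})$, and the incumbent becomes $a_{j+1}$.

*Iteration $2j$.* The sizes are unchanged. The left poll point $a_{j+1}-2^{-j}$ belongs to $X$, but its distance to $b_j$ is $\frac34 4^{-j}<4^{-j}$, so it is discarded. The right poll point exceeds $a_{j+1}$. The only visited points with smaller violation than the incumbent are $b_1,\dots,b_j$, and all of them are stored. The iteration is therefore unsuccessful, and the claim holds for $j+1$.

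All visited points lie in $[-1,2]$. Along the even iterations, the poll centers and frame sizes tend to $0$, and $-1$ is a refining direction. It is hypertangent because $0$ is interior to $X$. Finally, $h^\circ_X(0;-1)=-h'(0)=-6$. ∎

In this run the threshold equals $h(x^k_{\mathrm I})$ for all $k\ge1$. The example is thus unchanged if $h^k_{\max}$ is replaced by $h(x^k_{\mathrm I})$ on the right side of (1).

### 4.2 A corrected statement

Part (i) below supplies the missing hypothesis. Part (ii) gives a guarantee that holds without it, in the style of the Pareto–Clarke conditions of direct multisearch [6].

**Theorem 4.2.** *Let $\{p^k_{\mathrm I}\}_{k\in\mathcal K}$ be a refining subsequence at unsuccessful iterations, with refined point $\hat x\in X$. Let $h$ be Lipschitz near $\hat x$, and let $\hat v\in T^{\mathrm H}_X(\hat x)$ be a refining direction.*

*(i) The inequality $h^\circ_X(\hat x;\hat v)\ge0$ holds if $\hat x\in\Omega$, or if, for all large $k\in\mathcal K$,*

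$$
h(y)\ge h(x^k_{\mathrm I})\qquad\text{for all }y\in\mathbb V^k\setminus\Omega. \tag{9}
$$

*(ii) If $f$ is also Lipschitz near $\hat x$, then $\max\{f^\circ_X(\hat x;\hat v),h^\circ_X(\hat x;\hat v)\}\ge0$, whether or not (9) holds.*

*Proof.* If $\hat x\in\Omega$, then $h(\hat x)=0$, and taking $p=\hat x$ in (5) proves both parts. Assume now that $h(\hat x)>0$. Since the iterations are unsuccessful, $p^k_{\mathrm I}=x^k_{\mathrm I}$.

For $k\in\mathcal L$, put $z^k=x^k_{\mathrm I}+\Delta^k\hat v$ and let $y^k$ be a point of $\mathbb V^k\cup\mathbb P^k_{\rm eval}$ nearest to $z^k$. By (a) and (2), estimate (6) holds. For large $k$, both points lie in $X$ by (4), and $h(y^k)>0$ by continuity. Estimate (7), with $g$ and $x^k_{\mathrm I}$ in place of $f$ and $p^k_{\mathrm F}$, shows that for any $g$ Lipschitz near $\hat x$,

$$
g(y^k)\ge g(x^k_{\mathrm I})\ \text{ for infinitely many }k\in\mathcal L\quad\Longrightarrow\quad g^\circ_X(\hat x;\hat v)\ge0. \tag{10}
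$$

(i) Let $k$ be large. If $y^k\in\mathbb V^k$, then $h(y^k)\ge h(x^k_{\mathrm I})$ by (9). Otherwise $y^k\in\mathbb P^k_{\rm eval}\subseteq\mathring{\mathbb R}^n_k$, and the same inequality holds because the iteration is unsuccessful. Apply (10) to $h$.

(ii) The incumbent is undominated in $\mathcal C^k$ and the poll found no dominating point, so $y^k$ does not dominate $x^k_{\mathrm I}$. The premise of (10) therefore holds for at least one of $f$ and $h$. ∎

Condition (9) can be enforced by ending each update step with

$$
h^{k+1}_{\max}\ \leftarrow\ \min\Big(\{h^{k+1}_{\max}\}\cup\{h(y):y\in\mathbb V^{k+1}\setminus\Omega\}\Big). \tag{11}
$$

Then $h(x^k_{\mathrm I})\le h^k_{\max}\le h(y)$ for all $k\ge1$ and $y\in\mathbb V^k\setminus\Omega$. A threshold lowered by (11) is the violation of a visited infeasible point, so an infeasible incumbent still exists. The proofs of Theorems 3.1, 3.2 and 4.2 do not use the threshold rule. With (11), all three convergence statements of [1] therefore hold.

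## 5 Discussion

The exclusion test of ADS-PB has two effects, and each yields one theorem. Stored points are far apart, which drives the step sizes to zero. Discarded points are close to visited ones, which gives stationarity. Neither argument needs the other.

The second argument requires the poll center to be at least as good as the nearby visited point. This is automatic for $f$ on the feasible set, and (11) secures it for $h$. The effect of (11) on computational performance has not been tested.
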